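\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of Sparse Principal Component Analysis\\ via Comparison with a Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) summarizes data by components that each involve few variables. The variable projection algorithm of Erichson et al.\ computes such components by alternating a proximal gradient step with a Procrustes step, and their main theorem gives a $1/N$ rate for a stationarity criterion. We prove this theorem with one chain of three inequalities, which compares an iteration with an ordinary gradient step. The proof uses no convexity of the regularizer, no subgradient condition for the proximal step, and no estimate of the distance between iterates. It lowers the constant by a factor of at least two, and it carries over to $\ell_0$ regularization, which the original theorem does not cover.
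\end{abstract}

\section{Introduction}

Measurements of physical and biological systems often have thousands of variables but only a few dominant patterns. Principal component analysis finds these patterns, although each of them typically involves every variable. Sparse principal component analysis (SPCA) penalizes the weights so that the patterns are easier to interpret. Zou, Hastie and Tibshirani~\cite{zou} posed it as a regression problem in two matrices, one sparse and one with orthonormal columns. Erichson et al.~\cite{erichson} solve this problem by \emph{variable projection}: the orthonormal factor is optimized exactly after each proximal gradient step in the sparse factor. Their scheme has served as a benchmark for manifold methods~\cite{chen} and has recently been adapted to functional data~\cite{lim}.

The main theorem of~\cite{erichson} bounds a stationarity criterion by $O(1/N)$ after $N$ iterations. The only proof of it that we know is the original one. Like the analyses of proximal alternating methods~\cite{attouch,bolte}, it passes through the length of a step. It writes down the subgradient inclusion for the proximal update, and combines this with convexity of the regularizer to bound the step length by the decrease of the objective. It then uses the inclusion again to bound the criterion by the step length.

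\paragraph{Contributions of this work}
We bound the criterion by the decrease of the objective directly. The proximal update minimizes a model of the objective, so it does at least as well in that model as any trial point, and a gradient step is a good enough trial point. The inclusion, the convexity argument and both step length estimates are replaced by the quadratic upper bound for a function with Lipschitz gradient. The trial point device is not ours. It is used for alternating minimization by Beck and Tetruashvili~\cite{beck}, and for majorization-minimization by Lange et al.~\cite{lange}, whose argument is the closest to the one given here. Our contribution is to show that it yields the full theorem of~\cite{erichson}, with a better constant and for more regularizers.

\paragraph{Organization}
Section~\ref{sec:background} recalls the comparison argument, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:convergence} states the theorem and its $\ell_0$ variant. Two examples follow in Section~\ref{sec:results} and a discussion in Section~\ref{sec:discussion}. Appendix~\ref{app:proof} contains the proofs.

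\paragraph{Notation}
Bold capitals are real matrices. We write $\ip{\cdot}{\cdot}$ for the trace inner product, $\|\cdot\|_F$ for its norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_0$ for the number of nonzero entries. The symbol $\partial$ stands for the limiting subdifferential~\cite{rw}.

\section{Background}\label{sec:background}

\subsection{Comparison with a Gradient Step}

Suppose that a function has a $c$-Lipschitz gradient, equal to $\G$ at the current point. The step $-\G/c$ lowers the function by at least $\|\G\|_F^2/(2c)$, and hence so does exact minimization. Lange et al.~\cite[Proposition~2.8]{lange} apply this to a surrogate that majorizes a coercive differentiable objective. They identify the gradient of the surrogate with that of the objective and obtain a $1/N$ rate. Peng and Vidal~\cite[Theorem~6]{peng} give a rate for block majorization-minimization when every block ranges over a compact manifold.

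\subsection{Variable Projection}

Variable projection replaces a loss $h(\A,\B)$ by its value function $v(\B)=\min_{\A}h(\A,\B)$. In SPCA, $\B$ ranges over a whole matrix space and $v$ need not be differentiable. Already in one dimension,
\[
v(b)=\min_{a=\pm1}\tfrac12(1-ba)^2=\tfrac12(1-|b|)^2 .
\]
Thus neither result above applies as stated. However, the criterion of~\cite{erichson} turns out to measure the gradient of the surrogate itself. The identification of gradients can therefore be dropped, and no property of $v$ is needed.

\section{Problem Formulation for Sparse PCA}\label{sec:problem}

Let $\X\in\R^{n\times p}$ be a nonzero data matrix and let $r\le p$. Over $\A,\B\in\R^{p\times r}$ with $\A^\top\A=\I$, we minimize
\[
f(\A,\B)=h(\A,\B)+\psi(\B),\qquad h(\A,\B)=\tfrac12\|\X-\X\B\A^\top\|_F^2 ,
\]
where the regularizer $\psi:\R^{p\times r}\to[0,\infty)$ is lower semicontinuous. We let $\varphi(\A)$ equal $0$ if $\A^\top\A=\I$ and $+\infty$ otherwise.

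\subsection{The Variable Projection Algorithm}

Put $m=\|\X\|_2^2$. Starting from any $\B_0$ and any $\A_0$ with $\A_0^\top\A_0=\I$, Algorithm~1 of~\cite{erichson} iterates
\begin{align}
\B_{k+1}&\in\prox_{\psi/m}(\B_k-\C_k/m),\qquad \C_k:=\X^\top\X(\B_k-\A_k),\label{eq:B}\\
\A_{k+1}&\in\argmin_{\A^\top\A=\I}h(\A,\B_{k+1}).\label{eq:A}
\end{align}
Here $\prox_{\psi/m}(\mathbf Y)$ is the set of minimizers of $\psi+\frac m2\|\cdot-\mathbf Y\|_F^2$. After expanding the square, \eqref{eq:B} reads
\begin{equation}\label{eq:model}
\B_{k+1}-\B_k\in\argmin_{\D}\Big\{\ip{\C_k}{\D}+\tfrac m2\|\D\|_F^2+\psi(\B_k+\D)\Big\}.
\end{equation}
Ties may be broken arbitrarily. We omit the stopping test, which only truncates the sequence, and abbreviate $f_k=f(\A_k,\B_k)$.

\subsection{Assumptions on the Regularizer}

The theorem of~\cite{erichson} assumes that $\partial\psi$ is $L$-Lipschitz, a notion defined there for single-valued maps on the whole space. This is another way of saying that $\psi$ is differentiable with $L$-Lipschitz gradient,\footnote{A lower semicontinuous function with locally bounded subdifferential is locally Lipschitz, and it is then differentiable wherever its subgradient is unique~\cite[Theorems~9.13 and~9.18]{rw}. Reading the hypothesis in the Hausdorff distance adds no convex examples. Indeed, given $\W,\W'\in\partial\psi(\B)$, put $\D=\W'-\W$ and choose $\W_t\in\partial\psi(\B+t\D)$ with $\W_t\to\W$ as $t\downarrow0$. Monotonicity gives $\ip{\W_t-\W'}{\D}\ge0$, and in the limit $\D=\mathbf 0$.} and we state it in that form. The original proof also takes $\psi$ to be convex, which we do not.

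The normalization $\psi\ge0$ holds for every regularizer in~\cite{erichson} and is implicit in the bound stated there. Some such condition is necessary, because subtracting a constant from $\psi$ lowers $f_1$ without affecting the iterates.

\section{Convergence Guarantees for Sparse PCA}\label{sec:convergence}

\subsection{Regularizers with Lipschitz Gradient}

The problem is nonconvex, so progress is measured by first-order conditions. The partial gradients of the loss are\footnote{In~\cite{erichson} the first formula is printed with the factors $\X$ and $\B$ interchanged. We use the order in which the products are defined.}
\[
\nabla_{\A}h=(\A\B^\top\X^\top-\X^\top)\X\B,\qquad
\nabla_{\B}h=\X^\top(\X\B\A^\top-\X)\A .
\]
In particular, $\nabla_{\B}h(\A_k,\B_k)=\C_k$.

\begin{definition}[Stationarity Criterion~\cite{erichson}]
For a feasible pair $(\A,\B)$, let
\[
T(\A,\B)=\min\Big\{\tfrac12\|\mathbf U\|_F^2+\tfrac12\|\mathbf V\|_F^2:\
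\mathbf U\in\nabla_{\A}h(\A,\B)+\partial\varphi(\A),\
\mathbf V\in\nabla_{\B}h(\A,\B)+\partial\psi(\B)\Big\}.
\]
The pair is stationary if $T(\A,\B)=0$.
\end{definition}

\begin{theorem}[Convergence of Variable Projection]\label{thm:main}
Let $\psi\ge0$ have an $L$-Lipschitz gradient. For every $N\ge1$, the iterates \eqref{eq:B}--\eqref{eq:A} satisfy
\begin{equation}\label{eq:sum}
\sum_{k=1}^N T(\A_k,\B_k)\le(\|\X\|_2^2+L)\,(f_1-f_{N+1}).
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\min_{1\le k\le N}T(\A_k,\B_k)\le\frac{\|\X\|_2^2+L}{N}\,f(\A_1,\B_1)
\le\frac{2(\|\X\|_2^2+L)^2}{N\|\X\|_2^2}\,f(\A_1,\B_1).
\end{equation}
\end{theorem}

The last bound in \eqref{eq:rate} is Theorem~1 of~\cite{erichson}. The middle one is smaller by the factor $2(1+L/m)$. Appendix~\ref{app:main} gives the proof.

\subsection{Regularizers with an $\ell_0$ Term}

The proof needs an upper bound on $\psi$ at a single trial point. If that point introduces no new nonzero entries, an $\ell_0$ penalty cannot increase. We may therefore restrict the gradient to the current support, an idea familiar from the analysis of iterative hard thresholding~\cite{jain}.

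\begin{corollary}[Convergence with Hard Thresholding]\label{cor:l0}
The bounds \eqref{eq:sum} and \eqref{eq:rate} also hold for $\psi=\alpha\|\cdot\|_0+s$, where $\alpha>0$ and $s\ge0$ has an $L$-Lipschitz gradient.
\end{corollary}

This is proved in Appendix~\ref{app:l0}. It covers the nonconvex regularizers $\alpha\|\B\|_0+\beta\|\B\|_F^2$ proposed in~\cite{erichson}, with $L=2\beta$.

\section{Results}\label{sec:results}

We illustrate the bounds on two problems that can be solved by hand. Neither is used in the proofs.

\subsection{Ridge Example}

The constant in \eqref{eq:sum} cannot be lowered. Take $\X^\top\X=\diag(m,\lambda)$ with $0<\lambda<m$, let $\psi=\frac L2\|\cdot\|_F^2$ with $L>0$, and start from $\A_0=\B_0=\I$. Step \eqref{eq:A} maximizes $\ip{\X^\top\X\B_{k+1}}{\A}$, so it returns $\I$ whenever $\B_{k+1}$ is a positive diagonal matrix. By induction, for $k\ge1$ we have $\A_k=\I$ and
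\[
\B_k=\diag\Big(\frac{m}{m+L},\ \frac{\lambda}{\lambda+L}+e_k\Big),\qquad
e_k=\frac{Lq^k}{\lambda+L},\qquad q=\frac{m-\lambda}{m+L}.
\]
Hence $T(\A_k,\B_k)=\frac12(\lambda+L)^2e_k^2$ and $f_k-f_{k+1}=\frac12(\lambda+L)(1-q^2)e_k^2$. Their ratio is $(m+L)/(1+q)$ for every $k\ge1$, and this tends to $m+L$ as $\lambda\uparrow m$.

\subsection{Hard Thresholding Example}

With an $\ell_0$ penalty, the decrease of the objective does not control the step length. Take $n=p=r=1$, $\X=1$, $\psi=\frac12\|\cdot\|_0$ and $a_0=b_0=1$. Then $\prox_\psi(1)=\{0,1\}$, and the iteration may keep $a_k=1$ while $b_k$ alternates between $1$ and $0$. Every step has length one, yet $f_k=\frac12$ throughout. The step length estimate in the original proof thus fails here, while Corollary~\ref{cor:l0} shows that every iterate is stationary.

\section{Discussion}\label{sec:discussion}

A comparison with one gradient step accounts for the $1/N$ rate of variable projection for SPCA. It shows that (i) convexity of the regularizer plays no role, (ii) the sharp constant in the summed bound is $\|\X\|_2^2+L$, and (iii) an $\ell_0$ penalty can be added without changing that constant.

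\paragraph{Methodological Extensions}
The $\ell_1$ norm has a discontinuous subdifferential, so it lies outside both the theorem of~\cite{erichson} and Theorem~\ref{thm:main}. The argument for Corollary~\ref{cor:l0} does not reach it either, since a trial step may change the sign of a small entry. We also make no claim about the robust three-block algorithm of~\cite{erichson}, which their theorem does not address.

\appendix

\section{Proof of Theorem}\label{app:proof}

\subsection{Technical Preliminaries}

We use two standard quadratic bounds, valid for every $\D$. Since $\A_k^\top\A_k=\I$, expanding the square gives
\begin{equation}\label{eq:h}
h(\A_k,\B_k+\D)-h(\A_k,\B_k)-\ip{\C_k}{\D}=\tfrac12\|\X\D\|_F^2\le\tfrac m2\|\D\|_F^2 .
\end{equation}
If $\nabla\psi$ is $L$-Lipschitz, then
\begin{equation}\label{eq:psi}
\psi(\B+\D)-\psi(\B)-\ip{\nabla\psi(\B)}{\D}
=\int_0^1\ip{\nabla\psi(\B+t\D)-\nabla\psi(\B)}{\D}\,dt\le\tfrac L2\|\D\|_F^2 .
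\end{equation}
About subgradients we need only the defining property that $\W\in\partial g(\mathbf M)$ whenever $g(\mathbf M+\D)\ge g(\mathbf M)+\ip{\W}{\D}+o(\|\D\|_F)$ as $\D\to\mathbf 0$.

\subsection{Optimality Condition}

For $k\ge1$, the matrix $\A_k$ minimizes $h(\cdot,\B_k)+\varphi$. As $h$ is smooth, this gives $-\nabla_{\A}h(\A_k,\B_k)\in\partial\varphi(\A_k)$. We may thus take $\mathbf U=\mathbf 0$ in the definition of $T$, and so
\begin{equation}\label{eq:T}
T(\A_k,\B_k)\le\tfrac12\|\G\|_F^2\qquad\text{for every }\G\in\C_k+\partial\psi(\B_k).
\end{equation}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $k\ge1$ and let $\G=\C_k+\nabla\psi(\B_k)$. For every $\D$,
\begin{equation}\label{eq:chain}
\begin{aligned}
f_{k+1}&\le h(\A_k,\B_{k+1})+\psi(\B_{k+1})\\
&\le h(\A_k,\B_k)+\ip{\C_k}{\D}+\tfrac m2\|\D\|_F^2+\psi(\B_k+\D)\\
&\le f_k+\ip{\G}{\D}+\tfrac{m+L}{2}\|\D\|_F^2 .
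\end{aligned}
\end{equation}
The first inequality is \eqref{eq:A}. The second holds for $\D=\B_{k+1}-\B_k$ by \eqref{eq:h}, and therefore for all $\D$ by \eqref{eq:model}. The third is \eqref{eq:psi}. Choosing $\D=-\G/(m+L)$ and using \eqref{eq:T}, we get
\[
T(\A_k,\B_k)\le\tfrac12\|\G\|_F^2\le(m+L)(f_k-f_{k+1}).
\]
Summing over $k$ gives \eqref{eq:sum}. Since $f_{N+1}\ge0$ and $2(m+L)/m\ge1$, the bounds \eqref{eq:rate} follow.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:l0}}\label{app:l0}

\begin{proof}
Fix $k\ge1$ and let $S$ be the support of $\B_k$. Write $\C_k+\nabla s(\B_k)=\G-\W$, where $\G$ vanishes off $S$ and $\W$ vanishes on $S$. For all sufficiently small $\D$,
\[
\alpha\|\B_k+\D\|_0-\alpha\|\B_k\|_0\ge\ip{\W}{\D},
\]
because both sides are zero if $\D$ vanishes off $S$, and otherwise the left side is at least $\alpha$. Hence $\nabla s(\B_k)+\W\in\partial\psi(\B_k)$, and \eqref{eq:T} applies to $\G$.

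The first two inequalities in \eqref{eq:chain} hold for any regularizer. The trial step $\D=-\G/(m+L)$ vanishes off $S$, so $\|\B_k+\D\|_0\le\|\B_k\|_0$ and $\ip{\W}{\D}=0$. The third inequality for this $\D$ therefore follows from \eqref{eq:psi} applied to $s$. The rest of the proof is unchanged.
\end{proof}

\end{document}
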